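# The Limits of Multimodal Learning Without Labeled Multimodal Data: A Sharp Amplification Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Two modalities can jointly determine a label about which each says almost nothing. We ask how much of this synergy can be detected or learned from labeled unimodal data and unlabeled pairs, the setting of Liang et al. (2024). Let $\gamma$ be one minus the maximal correlation between the modalities. For $k$ balanced classes, we prove that the largest possible ratio of certified synergy to total unimodal information is
$$\Theta\!\left(\frac{\log k}{\gamma^{2}}\,\min\Big\{k,\frac1\gamma\Big\}\right),$$
with absolute constants and no dependence on the feature spaces. The upper bound follows from a Hellinger inequality that holds for every label distribution. Its optimal factor is of order $\gamma^{-2}$ for two classes and $\gamma^{-3}$ in general, although a linear analysis predicts $\gamma^{-1}$. The inequality limits every semi-supervised learner and every late-fusion model. Finally, we show that with three modalities, amplification is unbounded even for binary labels and maximal correlations bounded away from one.

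## 1 Introduction

A main reason to combine modalities is *synergy*: information about a task that appears only when the modalities are observed together. Measuring it normally requires labeled multimodal data. Liang et al. (2024) proposed to work instead with a labeled dataset for each modality and an unlabeled dataset of pairs. They derived bounds on synergy from these data and used them to predict performance, plan data collection, and choose fusion models.

Their work leaves open how much such data can ever establish. For the XOR of two fair bits they establish nothing, because all three datasets look like independent noise. On the ten benchmarks in Table 1 of Liang et al., the lower bound based on redundancy never exceeds $0.04$, while the true synergy reaches $1.02$. Yet there are tasks on which the three datasets determine the label exactly.

In this paper, we determine the largest factor by which unlabeled pairs can *amplify* unimodal information into guaranteed multimodal information. It is governed by the maximal correlation between the modalities, which depends on the unlabeled data alone. We prove an upper bound for all tasks and construct tasks that attain it up to a constant. We then show that the corresponding bound fails for three modalities.

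For $k$ balanced classes, these results give a threshold for learning. Guaranteeing a constant advantage over chance requires unimodal information of order $\gamma^2\max\{\gamma,1/k\}$. On suitable tasks, that amount already guarantees perfect accuracy.

## 2 Related Work and Technical Background

### 2.1 Semi-supervised multimodal learning

Let $p$ be a distribution of $X=(X_1,X_2)$ and $Y$ on finite spaces, with symbols of probability zero removed. The label has $k\ge2$ classes and distribution $\pi$, whose smallest entry is $\pi_{\min}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

The learner knows $p(x_1,y)$, $p(x_2,y)$ and $p(x_1,x_2)$. Let $\mathcal C_p$ be the set of joint distributions with these marginals, and let $r^*$ be its unique element of maximum entropy. We say that *the data determine the label* if $\mathcal C_p=\{p\}$ and $Y$ is a function of $X$.

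**Definition 1** (Gap). The maximal correlation $\rho$ is the supremum of $\operatorname{Corr}(f(X_1),g(X_2))$ over nonconstant real functions $f,g$ (Rényi, 1959), and is zero if a modality is constant. The *gap* is $\gamma=1-\rho$.

Independent modalities have $\gamma=1$. The gap measures the expansion of the bipartite graph of unlabeled pairs. Balcan et al. (2004) used expansion to propagate labels when each modality suffices for the task. We study the opposite regime, where neither does.

### 2.2 Multimodal interactions and information theory

Partial information decomposition (Williams & Beer, 2010) writes $I(X;Y)=R+U_1+U_2+S$ as a sum of redundancy, uniqueness and synergy. In the definition of Bertschinger et al. (2014), all four terms are nonnegative, $R+U_i=I(X_i;Y)$, and $R,U_1,U_2$ depend only on the labeled unimodal marginals.

**Definition 2** (Certified interactions). The unimodal information, certified information and certified synergy are
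$$J=I(X_1;Y)+I(X_2;Y),\qquad \underline I=\min_{r\in\mathcal C_p}I_r(X;Y),\qquad \underline S=\underline I-R-U_1-U_2 .$$

The minimum is attained at $r^*$, and $\underline I-J\le\underline S\le\underline I$. The quantity $\underline S$ is the bound $\underline S_{\mathrm R}$ in Theorem 1 of Liang et al. It is the synergy of $r^*$, so no valid lower bound computed from the three marginals can exceed it. In particular, $\underline S=0$ for XOR; the value of one bit reported by Liang et al. for this example is the true synergy.

We also use the Hellinger information
$$\mathsf h_r(A;Y)=\sum_{a,y}\Big(\sqrt{r(a,y)}-\sqrt{r(a)r(y)}\Big)^2 .$$
It satisfies the standard comparison
$$\mathsf h_r(A;Y)\le I_r(A;Y)\le\big(2+\log(1/\pi_{\min})\big)\,\mathsf h_r(A;Y),\tag{1}$$
where the second inequality uses the bound $1/\pi_{\min}$ on the likelihood ratio (Birgé & Massart, 1998).

**Synergy in pairwise models.** Rosas et al. (2016) observed that maximum entropy minimizes synergy under pairwise constraints, and asked how much synergy such constraints force. Barrett (2015) computed Gaussian synergy, which already depends on the correlation between the sources. The maximum-entropy predictor is a limit of models with additive logits (Csiszár, 1975) and is minimax for logarithmic loss (Grünwald & Dawid, 2004). Additive models are a standard baseline for interactions (Hessel & Lee, 2020), and XOR-like tasks motivate recent objectives for learning synergy (Saporta et al., 2024; Kontras et al., 2026; Yarici & AlRegib, 2026).

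**Bounds from marginals.** Daskalakis & Pan (2017) proved that squared Hellinger distance is subadditive over the neighborhoods of a Bayesian network. This does not cover our three marginals, which form a cycle. Gotsman & Linial (1994) showed that a linear threshold function of independent fair bits has constant Fourier weight in degrees at most one. Theorem 1 is in a similar spirit, for two dependent variables and any number of classes. We know of no earlier bound of this kind.

## 3 Amplifying Unimodal Information with Unlabeled Pairs

### 3.1 Understanding the sources of amplification

We first describe informally three mechanisms, which give three different exponents.

**Cancellation.** Let $f,g$ be standardized functions attaining $\rho$, and let $Y=\pm1$ have conditional mean $\tanh(t(f(X_1)-g(X_2)))$. As $t\to0$, we have $\underline I\sim t^2\gamma$ and $J\sim t^2\gamma^2$. Subtracting correlated signals thus amplifies information by $\gamma^{-1}$.

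**Comparison.** Let $Y$ indicate whether $X_1>X_2$, and let the pairs be $(j,j)$ or $(j+1,j)$ for $j$ in a long range. Each modality says almost nothing, but the gap is almost zero. Adding a $\gamma$ fraction of distant pairs opens a gap of order $\gamma$ and moves typical unimodal posteriors by $O(\gamma)$. The amplification is $\gamma^{-2}$.

**Gating.** With three classes, use one comparison to detect a rare class of probability $\gamma$. This costs $O(\gamma\cdot\gamma^2)$ unimodal information. Use a second comparison to separate the two common classes. Its distant pairs can all be placed inside the rare class, where they reveal nothing. The amplification is $\gamma^{-3}$.

One might expect further classes to allow further gates and ever larger exponents. Our main theorem rules this out.

### 3.2 Upper and lower bounds on amplification

**Upper bound.** The first result assumes only a positive gap.

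**Theorem 1** (Upper bound on amplification). *Suppose $\gamma>0$. Put $K=1$ if $k=2$, and $K=\min\{1/\gamma,1/\pi_{\min}\}$ otherwise. Then*
$$\mathsf h_{r^*}(X;Y)\le \frac{CK}{\gamma^2}\big(\mathsf h_p(X_1;Y)+\mathsf h_p(X_2;Y)\big).\tag{2}$$
*Consequently, by (1),*
$$\underline S\le\underline I\le \frac{CK\log(1/\pi_{\min})}{\gamma^2}\,J.\tag{3}$$

The factor in (2) is at most $C\gamma^{-3}$ for every label set and every label distribution. The proof is in Appendices A.1–A.4.

The difficulty is that the logits of $r^*$ can be unbounded and spread over many scales, while small unimodal information controls only bounded statistics. We replace each modality's vector of logits by a bounded test vector that remains monotone under reweighting of the labels. This vector is capped both in height and in total mass. Outlying labels cause an error inversely proportional to the height cap, and the gap absorbs this error when the cap is of order $1/\gamma$. This is the source of the third power of $\gamma$.

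**Lower bounds.** Comparison and gating attain the upper bound.

**Theorem 2** (Weak modalities that determine the label). *Let $k\ge2$ and $0<\gamma_0\le1/16$. There are tasks of each of the following kinds in which the data determine the label.*

1. *$Y$ is uniform on $k$ classes, $\gamma\ge\gamma_0$, and $J\le576\,\gamma_0^2\max\{\gamma_0,1/k\}$.*
2. *$Y$ has distribution $(\frac12-\gamma_0,\frac12-\gamma_0,2\gamma_0)$, $\gamma\ge\gamma_0$, and $J\le384\,\gamma_0^3$.*
3. *$Y$ is uniform on $k$ classes, $\gamma=1$, $J\le2$, and $J<\log k$.*

In all three cases $\mathsf h_{r^*}(X;Y)=2-2\sum_y\pi(y)^{3/2}\ge2-\sqrt2$. Hence the factor in (2) has the optimal order, and three classes suffice to reach $\gamma^{-3}$. Combining the two theorems gives the law stated in the abstract.

**Theorem 3** (Sharp amplification law). *Let $\mathcal A(k,\gamma)$ be the supremum of $\underline S/J$ over tasks with $k$ equally likely classes, gap at least $\gamma$, and $J>0$. Uniformly over $k\ge2$ and $0<\gamma\le1$,*
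$$\mathcal A(k,\gamma)=\Theta\!\left(\frac{\log k}{\gamma^2}\min\Big\{k,\frac1\gamma\Big\}\right).$$

Theorems 2 and 3 are proved in Appendix A.5.

**Three modalities.** Liang et al. raise the extension to more modalities as an open question. For $X=(X_1,X_2,X_3)$, define $\mathcal C_p$ by the marginals $p(x)$ and $p(x_i,y)$. The analogue of Theorem 1 is false.

**Theorem 4** (Unbounded amplification with three modalities). *For every $N\ge1$, there is a task with a uniform binary label and three modalities of $2N+2$ values each such that:*

1. *the data determine the label;*
2. *each modality has maximal correlation at most $\sqrt{7/8}$ with the other two jointly;*
3. *$I(X_i;Y)\le8(2/3)^N$ for each $i$.*

The proof is in Appendix A.6. It builds on a phenomenon found by Simons (1977): an integrable sum of two random variables has a mean determined by their marginals, but a sum of three need not.

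## 4 Implications for Performance, Data Collection, and Model Selection

A *late-fusion model* predicts $q(y\mid x)\propto\exp(f_1(x_1,y)+f_2(x_2,y))$, with arbitrary functions $f_1,f_2$. The following consequences are proved in Appendix A.7.

**Theorem 5** (Limits on performance). *Suppose $\gamma>0$.*

1. *For any loss with values in $[0,1]$, no predictor improves on the best constant prediction under $r^*$ by more than $C\sqrt{KJ}/\gamma$.*
2. *If the classes are balanced, the cross-entropy of every late-fusion model under $p$ exceeds the Bayes-optimal value by at least $S-\mathcal A(k,\gamma)J$.*

**RQ1: Performance.** *How weak can the modalities be?* Consider $k$ balanced classes and gap at least $\gamma$. A predictor with accuracy $1/k+0.1$ throughout $\mathcal C_p$ exists only if $J=\Omega(\gamma^2\max\{\gamma,1/k\})$. By Theorem 2, there are tasks where this order of information guarantees accuracy $1$.

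**RQ2: Data collection.** *When are labeled pairs necessary?* The three datasets have the same distribution under $p$ and $r^*$. When $J\ll\gamma^2/K$, no quantity of such data can therefore guarantee a substantial improvement over a constant prediction without further assumptions. Clustering each modality does not help, since it cannot increase $J$ or decrease $\gamma$.

**RQ3: Model selection.** *Does high synergy require complex fusion?* For balanced classes, it does once $S$ exceeds $\mathcal A(k,\gamma)J$, even if the late-fusion model is trained on labeled pairs. This factor is necessary. For small $\gamma_0$, the first family in Theorem 2 is almost purely synergistic, yet its proof gives late-fusion models with cross-entropy tending to zero.

## 5 Conclusion and Broader Impacts

With two modalities, unlabeled pairs amplify unimodal information by at most a cubic power of the inverse gap, up to the logarithm in (3). With three, a constant gap places no limit on amplification. Small certified synergy should therefore not be read as evidence that a task lacks synergy: weak modalities and a large gap force the certificate to be small. We note two **limitations**:

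1. The constants are large, so the upper bounds describe scaling rather than numerical values on benchmarks.
2. Sharpness is over all tasks with a given gap, and the constructions use exact marginals. We do not analyze their sample complexity.

**Future work** could identify conditions that restore a bound for three or more modalities.

## Appendix A: Detailed proofs

### A.1 Reduction to late-fusion models

For $f\in\mathbb R^{\mathcal Y}$, write $\langle f\rangle=\sum_y\pi(y)f_y$ and $\|f\|^2=\langle f^2\rangle$. Operations on such vectors are coordinatewise.

Let $V$ be the disjoint union of the two feature spaces, and let $\sigma$ be the equal mixture of the laws of $X_1$ and $X_2$. For a map $g$ from $V$ to a Euclidean space, Definition 1 applied to each coordinate gives
$$\mathbb E\|g(X_1)-g(X_2)\|^2\ge\|\mathbb Eg(X_1)-\mathbb Eg(X_2)\|^2+\gamma\sum_{i=1}^2\operatorname{Var}g(X_i)\ge2\gamma\operatorname{Var}_\sigma g.\tag{4}$$

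Put $\mu(x,y)=p(x)\pi(y)$ and $p_t=(1-t)r^*+t\mu$ for $0<t<1$. The maximum-entropy element $r_t$ of $\mathcal C_{p_t}$ is positive on the support of $\mu$, because $p_t$ is. Lagrange multipliers then show that $r_t(y\mid x)$ is a late-fusion model. Since $H(r_t)\ge H(p_t)$, every limit point of $r_t$ as $t\to0$ maximizes entropy on $\mathcal C_p$. Thus $r_t\to r^*$.

All $r_t$ have the same $p(x)$ and $\pi$. By continuity, it suffices to prove (2) for a distribution $r$, with its own unimodal marginals, such that
$$w(x):=r(\cdot\mid x)/\pi\ \propto\ \exp\big(u(x_1)-u(x_2)\big)\quad\text{for some }u:V\to\mathbb R^{\mathcal Y}.$$

For $v\in V$, let $\bar w(v)=r(\cdot\mid v)/\pi$ and $z(v)=\sqrt{\bar w(v)}-1$. Then $\langle w\rangle=\langle\bar w\rangle=1$, and
$$\mathsf h_r(X;Y)=\mathbb E\|\sqrt{w}-1\|^2,\qquad \delta:=\mathbb E_\sigma\|z\|^2=\tfrac12\big(\mathsf h_r(X_1;Y)+\mathsf h_r(X_2;Y)\big).$$
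We will repeatedly use
$$\mathbb E[w(X)\mid X_i]=\bar w(X_i),\qquad|\bar w-1|\le2|z|+z^2,\qquad\bar w\le2+2z^2.\tag{5}$$

### A.2 A monotone test vector

Fix a real number $n\ge8$. Let $\psi(s)=\min\{n,e^s\}$ and $\phi(s)=\psi(s)-\psi(-s)$. The function $\phi$ is odd and strictly increasing. For $d\in\mathbb R^{\mathcal Y}$, define real numbers $\theta_0,\theta_1,\theta_2$ by
$$\langle\phi(d-\theta_0)\rangle=0,\qquad\langle\psi(d-\theta_1)\rangle=2,\qquad\langle\psi(\theta_2-d)\rangle=2 .$$
Each equation has a unique solution. Each solution is nondecreasing in every coordinate of $d$, and increases by $c$ when the constant $c$ is added to $d$. It is therefore continuous in $d$. The same holds for $\theta_+=\max\{\theta_0,\theta_1\}$ and $\theta_-=\min\{\theta_0,\theta_2\}$. Define
$$a=\psi(d-\theta_+),\quad b=\psi(\theta_--d),\quad T=a-b,\quad F=\sqrt a-\sqrt b,\quad Q=\min\{1,\|F\|^2\}.$$
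These are continuous functions of $d$, unchanged by adding a constant. Negating $d$ exchanges $a$ and $b$, so $T$ and $F$ are odd.

Let $M=\langle\psi(d-\theta_0)\rangle=\langle\psi(\theta_0-d)\rangle$. Then $\langle a\rangle=\langle b\rangle=\min\{M,2\}$ and $ab\le e^{\theta_--\theta_+}\le1$. Hence
$$2\min\{M,2\}-2\le\|F\|^2\le4 .$$
Using also $|T|\le2\sqrt n\,|F|$, we obtain
$$\langle T\rangle=0,\qquad|T|\le n,\qquad\|T\|^2\le16nQ.\tag{6}$$

Call $d$ *regular* if $\|F\|\le1$. In that case $M<2$, so $\theta_\pm=\theta_0$. With $s=d-\theta_0$, we then have $a=\psi(s)$, $b=\psi(-s)$ and $T=\phi(s)$. For regular $d$, put
$$O(d)=\{y:|s_y|>\log(n/2)\},\qquad E(d)=\{y:|s_y|>1\}.$$
For irregular $d$, let both sets be empty. In the regular case, $F^2\ge n/2-2\ge n/4$ on $O$, and $|F|\ge\min\{1,|s|\}$ everywhere. Therefore
$$\pi(O)\le4Q/n,\qquad\pi(E)\le\langle\min\{1,s^2\}\rangle\le Q.\tag{7}$$

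In the next three lemmas, $w$ is a positive vector with $\langle w\rangle=1$, and
$$d-d'=\eta\log w+\text{constant},\qquad0\le\eta\le1 .$$
Primes denote quantities computed from $d'$. We write $m=m(d,d')=\langle w(T-T')\rangle$.

**Lemma 1** (Monotonicity). *We have $m\ge0$.*

*Proof.* Up to a constant, $d-d'$ is a nonnegative combination of indicators of upper level sets of $w$. Add these terms to $d'$ one at a time. Adding $c\mathbf 1_W$ raises each of $\theta_\pm$ by an amount in $[0,c]$. The resulting change $D$ in $T$ is thus nonnegative on $W$ and nonpositive off $W$. Since $\langle D\rangle=0$, we get $\langle wD\rangle=\langle(w-\min_Ww)D\rangle\ge0$. Sum over the steps. ∎

**Lemma 2** (Regular pairs). *Suppose $d,d'$ are regular, and let $O$ be either $O(d)$ or $O(d')$. Then*
$$\|F-F'\|^2\le80m+16\langle w\mathbf 1_O\rangle.$$

*Proof.* We may assume $\eta>0$. Write $s-s'=\eta\log(w/\lambda)$ with $\lambda>0$, and put $D=T-T'$. Both $a-a'$ and $b'-b$ have the sign of $w-\lambda$ or vanish. Hence
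$$|D|=|a-a'|+|b-b'|,\qquad m=\langle|w-\lambda|\,|D|\rangle .$$
Put $\kappa=1-e^{-|s-s'|}$. As $\log\psi$ is $1$-Lipschitz, $|a-a'|\le\kappa\max\{a,a'\}$. It follows that $(\sqrt a-\sqrt{a'})^2\le\kappa|a-a'|$, and likewise for $b$. Using $\eta\le1$ for the second inequality below, we have
$$(F-F')^2\le2\kappa|D|,\qquad\kappa\le\frac{|w-\lambda|}{\max\{w,\lambda\}}.\tag{8}$$
If $\lambda\ge1/4$, this gives $\|F-F'\|^2\le8m$. If $\langle w\mathbf 1_O\rangle\ge1/4$, the claim follows from $\|F-F'\|^2\le4$.

Assume that neither holds. Let $W=\{w\ge1/2\}$. Then $\langle w\mathbf 1_W\rangle\ge1/2$, so $\langle w\mathbf 1_{W\setminus O}\rangle\ge1/4$. Set
$$\ell=\min\{\log2,\ \eta\log(1/(2\lambda))\}.$$
On $W$ we have $s-s'\ge\ell$ and $w-\lambda\ge w/2\ge1/4$. On $W\setminus O$, one endpoint of $[s',s]$ has absolute value at most $\log(n/2)$. This interval therefore has a subinterval of length $\ell$ inside $[-\log n,\log n]$, where $\phi$ has derivative at least $2$. So $D\ge2\ell$ on $W\setminus O$, and $m\ge\ell/4$.

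If $\ell=\log2$, then $\|F-F'\|^2\le4\le24m$. Otherwise $s-s'\le\ell$ off $W$, so the positive part of $D$ satisfies $D_+\le\ell(a+b')$ there. Also $\langle D\mathbf 1_W\rangle\le4m$. Thus $\langle D_+\rangle\le4\ell+4m\le20m$. By (8) and $\langle D\rangle=0$,
$$\|F-F'\|^2\le2\langle|D|\rangle=4\langle D_+\rangle\le80m.\qquad∎$$

To treat all pairs, we collapse the irregular vectors to one point. Put $P=(1-\|F\|)_+F$ and $\Lambda=(P,Q)$, with $\|\Lambda\|^2=\|P\|^2+Q^2$. Then $\Lambda=(0,1)$ whenever $\|F\|\ge1$.

**Lemma 3** (All pairs). *We have*
$$\|\Lambda-\Lambda'\|^2\le400m+80\langle w(\mathbf 1_{O(d)}+\mathbf 1_{O(d')})\rangle.$$

*Proof.* On the unit ball, the derivative of $F\mapsto P$ has eigenvalues $1-\|F\|$ and $1-2\|F\|$, so this map is $1$-Lipschitz. The map $F\mapsto Q$ is $2$-Lipschitz. For regular pairs we get $\|\Lambda-\Lambda'\|^2\le5\|F-F'\|^2$, and Lemma 2 applies.

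If neither vector is regular, the left side vanishes and Lemma 1 applies. If exactly one is regular, choose $d''$ on the segment between them with $\|F(d'')\|=1$. Replacing the irregular endpoint by $d''$ does not change its value of $\Lambda$. It does not increase $m$, because $m(d,d')=m(d,d'')+m(d'',d')$ and both terms are nonnegative. Now apply Lemma 2, taking $O$ from the original regular endpoint. ∎

### A.3 Upper bound for any label set (Theorem 1)

Let $v,v'$ be independent samples from $\sigma$, independent of $X$. For $\eta\in[0,1]$, evaluate the functions of A.2 at
$$d(v,v')=\eta\big(u(v)-u(v')\big),$$
and put $G=G(\eta)=\mathbb EQ$. The function $G$ is continuous, and $G(0)=0$.

**Step 1: a variance bound when $G\le1/4$.** Exchanging $v$ and $v'$ negates $P$ and preserves $Q$. In particular, $\mathbb EP=0$. Since $\sqrt Q=\|P\|+Q$,
$$G\le2\mathbb E\|P\|^2+2\mathbb EQ^2=2\operatorname{Var}\Lambda+2G^2 .$$
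Thus $G\le4\operatorname{Var}\Lambda$. The Efron–Stein inequality and the same symmetry give $\operatorname{Var}\Lambda\le2\mathbb E_{v'}\operatorname{Var}_v\Lambda$. Writing $d_i=d(X_i,v')$ and applying (4), we get
$$\gamma G\le4\,\mathbb E\|\Lambda(d_1)-\Lambda(d_2)\|^2.\tag{9}$$

**Step 2: passing to unimodal marginals.** We have $d_1-d_2=\eta\log w(X)+\text{constant}$, so Lemma 3 applies. In each term on its right side, $w(X)$ multiplies a function of $v'$ and a single modality. By (5), (6), (7) and Cauchy–Schwarz,
$$\mathbb E\,m(d_1,d_2)\le2\,\mathbb E\langle|\bar w(v)-1|\,|T|\rangle\le16\sqrt{nG\delta}+2n\delta,$$
$$\mathbb E\langle w(\mathbf 1_{O(d_1)}+\mathbf 1_{O(d_2)})\rangle=2\,\mathbb E\langle\bar w(v)\mathbf 1_O\rangle\le16G/n+4\delta .$$
Substituting in (9) gives
$$\gamma G\le C\big(\sqrt{nG\delta}+n\delta\big)+5120\,G/n.\tag{10}$$

Choose $n=\min\{10240/\gamma,\ 5/\pi_{\min}\}\ge10$. If the first value is chosen, the last term of (10) equals $\gamma G/2$. If the second is chosen, then $\pi(O)<\pi_{\min}$ by (7). Every set $O$ is then empty, and that term does not arise. In both cases, for an absolute constant $C_0$,
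$$G(\eta)\le1/4\quad\Longrightarrow\quad G(\eta)\le B:=C_0n\delta/\gamma^2 .$$

**Step 3: continuity.** If $B<1/4$, then $G$ starts at zero and takes no value in $(B,1/4]$, so $G(1)\le B$. Otherwise $G(1)\le1\le4B$. Hence $G(1)\le4B$ always.

**Step 4: recovering the posterior.** Take $\eta=1$. We claim that
$$\|\sqrt w-1\|^2\le4Q(d_1)+4Q(d_2)+2\langle w(\mathbf 1_{E(d_1)}+\mathbf 1_{E(d_2)})\rangle.\tag{11}$$
The left side is at most $2$, so we may assume that both vectors are regular. Let $s_i=d_i-\theta_0(d_i)$, and write $w=\lambda e^{s_1-s_2}$.

The unit vectors $\sqrt w$ and $1$ have inner product $c\in[0,1]$. Their squared distance $2(1-c)$ is at most $2(1-c^2)$, which is twice the squared distance from either vector to the line through the other. Therefore
$$\|\sqrt w-1\|^2\le2\|\xi\|^2,\qquad\xi=\frac{\sqrt w-\sqrt\lambda}{\max\{1,\sqrt\lambda\}} .$$
Everywhere $\xi^2\le w+1$. Off $E(d_1)\cup E(d_2)$, we have $|\xi|\le|e^{(s_1-s_2)/2}-1|\le|s_1|+|s_2|$. Together,
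$$\xi^2\le2\min\{1,s_1^2\}+2\min\{1,s_2^2\}+w(\mathbf 1_{E(d_1)}+\mathbf 1_{E(d_2)}),$$
and (7) gives (11). Averaging (11) with (5) and (7) yields
$$\mathsf h_r(X;Y)\le16G(1)+8\delta\le Cn\delta/\gamma^2 .$$
This is (2) with $K=\min\{1/\gamma,1/\pi_{\min}\}$. ∎

### A.4 Upper bound for two classes (Theorem 1)

Let $\mathcal Y=\{0,1\}$. Put $t(v)=u_1(v)-u_0(v)-c$, and let $g$ be $t$ clipped to $[-1,1]$. Choose $c$ so that $\mathbb E_\sigma g=0$. Define
$$G=\mathbb E_\sigma g^2,\qquad\zeta=\sqrt{\bar w_1}-\sqrt{\bar w_0},\qquad Z=\mathbb E_\sigma\zeta^2,$$
and write $\nabla g=g(X_1)-g(X_2)$, and likewise $\nabla t$.

We have $w_1/w_0=e^{\nabla t}$ and $\max\{w_0,w_1\}\ge1$. Since $|\nabla g|\le\min\{2,|\nabla t|\}$,
$$(w_1-w_0)\nabla g\ge(1-e^{-|\nabla g|})|\nabla g|\ge\tfrac25(\nabla g)^2 .$$
Also $\min\{\bar w_0,\bar w_1\}\le1$, so $|\bar w_1-\bar w_0|\le2|\zeta|+\zeta^2$ and $\bar w_0+\bar w_1\le3+2\zeta^2$. By (4) and (5),
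$$\tfrac45\gamma G\le2\,\mathbb E_\sigma\big[|\bar w_1-\bar w_0|\,|g|\big]\le4\sqrt{ZG}+2Z .$$
Thus $G\le CZ/\gamma^2$. Next,
$$(\sqrt{w_1}-\sqrt{w_0})^2\le(w_0+w_1)\min\{1,(\nabla t)^2/4\}\le(w_0+w_1)\big(g(X_1)^2+g(X_2)^2\big).$$
The expectation of the right side is at most $6G+4Z\le CZ/\gamma^2$.

Finally, $\pi(0)\pi(1)(\sqrt{w_1}-\sqrt{w_0})^2=1-\langle\sqrt w\rangle^2$ lies between $\frac12\|\sqrt w-1\|^2$ and $\|\sqrt w-1\|^2$. The same holds for $\bar w$. Multiplying our bound by $\pi(0)\pi(1)$ proves (2) with $K=1$. ∎

### A.5 Matching constructions (Theorems 2 and 3)

We use a classical uniqueness argument (Chow, 1961; Fishburn et al., 1990), valid for any number of modalities.

**Lemma 4.** *Suppose that, $p$-almost surely, $Y$ is the unique maximizer of a score $f(X,y)=\sum_if_i(X_i,y)$. Then the data determine the label.*

*Proof.* The expectation of $\max_yf(X,y)-f(X,Y)\ge0$ depends only on the known marginals, and vanishes under $p$. Every $r\in\mathcal C_p$ therefore assigns the maximizing label almost surely. ∎

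**Construction.** Split $\mathcal Y$ into nonempty sets $\mathcal Y_0,\mathcal Y_1$. Fix $\tau,\varepsilon\in(0,1/2]$ and a large integer $L>k$. The modalities are $X_i=(A_i,B_i)$, generated with fresh randomness at each step.

1. Draw $Z\sim\mathrm{Bernoulli}(\tau)$, and draw $A_2,A'$ uniformly from $\{1,\dots,L\}$.
2. If $Z=1$, set $A_1=A_2+1$. If $Z=0$, set $A_1=\min\{A_2,A'\}$ with probability $\varepsilon$, and $A_1=A_2$ otherwise.
3. Draw $N\in\mathbb Z_L^{\mathcal Y}$. On $\mathcal Y_Z$, it is a uniformly random bijection onto $\{1,\dots,|\mathcal Y_Z|\}$. Its other coordinates are independent and uniform.
4. Draw $B_2$ uniformly from $\mathbb Z_L^{\mathcal Y}$, and set $B_1=B_2+N$.
5. Represent residues by $0,\dots,L-1$. Let $Y$ maximize the integer $B_{1,y}-B_{2,y}$ over $y\in\mathcal Y_Z$.

The differences in the last step are distinct modulo $L$, so there are no ties. By symmetry, $Y$ is uniform on $\mathcal Y_Z$ given $Z$. Since $Z=1$ exactly when $A_1>A_2$, the label uniquely maximizes
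$$B_{1,y}-B_{2,y}+4L\big(A_1-A_2-\tfrac12\big)\mathbf 1\{y\in\mathcal Y_1\}$$
over all of $\mathcal Y$. By Lemma 4, the data determine it.

**Unimodal information.** Let $Y'$ maximize $N_y$ over $\mathcal Y_Z$. Then $Y=Y'$ unless coordinate $Y'$ wraps around, which has probability at most $k/L$. Each $B_i$ is uniform and independent of $(A_1,A_2,Z,N)$. Thus, as $L\to\infty$,
$$I(X_i;Y)\le I(X_i;Y')+H(Y\mid Y')=I(A_i;Z)+o(1).$$
We have $I(A_2;Z)=0$. Let $P_z$ be the law of $A_1\bmod L$ given $Z=z$. Then $P_1$ is uniform, and each mass of $P_0$ lies between $(1-\varepsilon)/L$ and $(1+\varepsilon)/L$. Reduction modulo $L$ loses $o(1)$ entropy, so
$$I(A_1;Z)\le\tau\,\mathrm{KL}(P_1\|P_0)+o(1)\le\tau\,\chi^2(P_1\|P_0)+o(1)\le2\tau\varepsilon^2+o(1).$$
For large $L$, we conclude that $J\le3\tau\varepsilon^2$.

**Gap.** Recall that $\rho^2$ is the supremum of $\mathbb E\big[\mathbb E[g\mid X_1]^2\big]/\mathbb Eg^2$ over nonzero mean-zero functions $g(X_2)$. Expand $g=\sum_\chi g_\chi(A_2)\chi(B_2)$ in the characters of $\mathbb Z_L^{\mathcal Y}$. Then
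$$\mathbb E[g\mid X_1]=\sum_\chi\chi(B_1)\,\mathbb E\big[g_\chi(A_2)\overline{\chi(N)}\mid A_1\big].$$
Both expansions are orthogonal, so we treat each character separately.

Suppose $\chi$ is nontrivial on the coordinates in $\mathcal Y_z$. The mean of $\chi(N)$ given $(Z,A_1,A_2)$ vanishes unless $Z=z$. As $A_2$ is independent of $Z$, the corresponding term has second moment at most
$$\Pr(Z=z)\,\mathbb E|g_\chi|^2\le(1-\tau)\,\mathbb E|g_\chi|^2.$$

For the trivial character, $g$ is a function of $A_2$. For every function $f$,
$$\begin{aligned}\operatorname{Var}g&=\mathbb E\big[(g(A')-g(A_2))^2\mathbf 1\{A'<A_2\}\big]\\&\le2\,\mathbb E\big(g(A')-f(A')\big)^2+2\,\mathbb E\big(f(\min\{A',A_2\})-g(A_2)\big)^2\\&\le\frac4\varepsilon\,\mathbb E\big(f(A_1)-g(A_2)\big)^2 .\end{aligned}$$
The last step holds because each of the two branches with $Z=0$ has probability at least $\varepsilon/2$. Taking $f=\mathbb E[g\mid A_1]$ bounds this term by $(1-\varepsilon/4)\operatorname{Var}g$. Altogether $1-\rho^2\ge\min\{\tau,\varepsilon/4\}$, and so
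$$\gamma\ge\min\{\tau/2,\varepsilon/8\}.$$

**Proof of Theorem 2.** Set $\varepsilon=8\gamma_0$. For part 1, take $|\mathcal Y_1|=\lceil2\gamma_0k\rceil\le k/2$ and $\tau=|\mathcal Y_1|/k$. Then $Y$ is uniform and $2\gamma_0\le\tau\le3\max\{\gamma_0,1/k\}$. For part 2, take $|\mathcal Y_0|=2$, $|\mathcal Y_1|=1$ and $\tau=2\gamma_0$. The bounds above give both claims.

For part 3, let $X_1,X_2$ be independent and uniform on $\{1,\dots,L\}$, where $L$ is a large multiple of $k$. The values $t=x_1+x_2+x_2/L$ are distinct. Split them into $k$ consecutive classes of equal size, using cut points $c_1<\dots<c_{k-1}$ strictly between values. Lemma 4 applies with the score $\sum_{j<y}(t-c_j)$.

At most $k-1$ values of $X_1+X_2$ are split between classes, so $H(Y\mid X_1+X_2)\to0$. Since $I(X_i;X_1+X_2)\le\log2$, we get $J\le2$ for large $L$. Moreover, $\log k-J=I(X_1;X_2\mid Y)>0$, because for large $L$ the first class is a discrete triangle and not a product set. ∎

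**Proof of Theorem 3.** The upper bound is (3), whose factor decreases with the gap. In the balanced tasks of Theorem 2, $\underline S\ge\log k-J$. Also $J>0$, since otherwise $\mu\in\mathcal C_p$.

If $\gamma\le1/16$, use part 1 with $\gamma_0=\gamma$. There $J\le3\tau\varepsilon^2\le3/8$, so $\underline S\ge\frac25\log k$, and the required ratio follows.

If $\gamma>1/16$, it suffices to find a ratio $\Omega(\log k)$. Part 3 gives at least $(\log k)/4$ when $\log k\ge4$, and a positive ratio for each of the finitely many remaining $k$. ∎

### A.6 Three modalities (Theorem 4)

Each modality takes the values $\pm3^j$ for $0\le j\le N$, and $Y=\operatorname{sgn}(X_1+X_2+X_3)$. The sum is odd, hence nonzero. By Lemma 4 with the score $y\sum_ix_i$, the data determine the label for any law of $X$.

Let $q$ be the symmetric distribution that gives $\{\pm3^j\}$ mass $q_j\propto(2/3)^j$. Under $q^{\otimes3}$, put $\beta_j=\mathbb E[Y\mid X_1=3^j]$. By symmetry of $X_2+X_3$, we have $\beta_j\in[0,1]$. Define
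$$\alpha_{-1}=\alpha_N=0,\qquad\alpha_j=\tfrac12(\alpha_{j-1}+3q_j\beta_j)\quad(0\le j<N).$$
Since $q_{j-1}=\frac32q_j$, induction gives $0\le\alpha_j\le6q_j$.

Let $\nu_j$ be uniform on the six triples obtained from $(3^{j+1},-3^j,-3^j)$ by permutation and global negation. Take
$$p(x)=\frac1W\Big(q^{\otimes3}+\sum_{j=0}^{N-1}\alpha_j\nu_j\Big)(x),$$
where $W\ge1$ normalizes the sum. This law is invariant under permutations and global negation. In particular, $Y$ is uniform.

Under $\nu_j$, the label agrees in sign with the large coordinate and disagrees with the two small ones. For $j<N$, therefore,
$$W\,\mathbb E\big[Y\operatorname{sgn}(X_1)\mathbf 1\{|X_1|=3^j\}\big]=q_j\beta_j+\tfrac13\alpha_{j-1}-\tfrac23\alpha_j=0 .$$
By sign symmetry, $Y$ is uniform given $X_1=x$ whenever $|x|<3^N$. For all $j\le N$,
$$W\Pr(|X_1|=3^j)=q_j+\tfrac13\alpha_{j-1}+\tfrac23\alpha_j\le8q_j.\tag{12}$$
Hence $I(X_1;Y)\le8q_N\log2\le8(2/3)^N$.

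Finally, $p\ge q^{\otimes3}/W$ and (12) give, for all functions $f,g$,
$$\mathbb E_p\big(g(X_1)-f(X_2,X_3)\big)^2\ge\frac1W\operatorname{Var}_qg\ge\frac18\operatorname{Var}_pg(X_1).$$
Taking $f=\mathbb E_p[g\mid X_2,X_3]$ shows that the squared maximal correlation is at most $7/8$. The other two modalities follow by symmetry. ∎

### A.7 Limits on performance (Theorem 5)

Under $\mu$, the label is independent of $X$, so no predictor beats the best constant. A constant has the same risk under $\mu$ and $r^*$. The risk of any other predictor changes by at most
$$\mathrm{TV}(r^*,\mu)\le\sqrt{\mathsf h_{r^*}(X;Y)}\le C\sqrt{KJ}/\gamma,$$
by (1) and (2). This proves part 1.

The logarithmic loss of a late-fusion model is a sum of functions of $(x_1,y)$, $(x_2,y)$ and $(x_1,x_2)$. Its expectation is thus the same under $p$ and $r^*$, and is at least $H_{r^*}(Y\mid X)$. Its excess over $H_p(Y\mid X)$ is at least
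$$I_p(X;Y)-\underline I=S-\underline S\ge S-\mathcal A(k,\gamma)J .$$
This proves part 2. ∎
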